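# No Communication Topology Stabilizes a Heterogeneous Platoon of Individually Unstable Vehicles under Positive Position–Velocity Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a directed acyclic graph, a heterogeneous third-order platoon with positive position and velocity gains and no acceleration feedback is stable exactly when every follower satisfies $k_{iv}>\tau_ik_{ip}$. We ask how much of this condition remains necessary when directed cycles are allowed. The model has constant spacing, nonnegative link weights, and one gain vector per vehicle with $k_{ip}>0$ and $k_{iv}\ge0$. There are three results. 1) Without acceleration feedback, every strongly connected component of a stable platoon contains a follower that satisfies the condition. This follows from a pole inequality whose equality case is acyclicity. 2) If lags and total position gains lie in fixed positive compact ranges, the total shortfall from the condition in a stable platoon is at most a constant times the sum of the total surplus and the total magnitude of the acceleration gains. The constant is independent of the graph and its size. 3) If the components are undirected, one suitably tuned follower per component is enough. An example with a negative acceleration gain shows that, once acceleration feedback is admitted, two individually unstable vehicles can stabilize each other.

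## I. Introduction

A platoon controller must first of all make the formation errors decay. For identical vehicles this is well understood. The closed loop splits along the eigenvalues of the grounded Laplacian [2], and the Routh–Hurwitz criterion gives the stabilizing gains for real [3] and complex [4] eigenvalues.

The splitting is lost when the vehicles have different lags and gains. Zheng, Bian, Li and Li [1] recovered an exact criterion for directed acyclic graphs (DAGs), where the closed loop is triangular. With positive gains and without acceleration feedback, it reads

$$k_{iv}>\tau_ik_{ip}\qquad\text{for every follower } i. \tag{1}$$

Here $\tau_i$ is the powertrain lag, and $k_{ip},k_{iv}$ are the position and velocity gains. A follower that violates (1) is not asymptotically stable even behind neighbors that drive perfectly. Other results on heterogeneous platoons, such as the convex-hull conditions of [5] and the stability margin estimates of [6], treat bidirectional coupling.

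On a graph with cycles, (1) is no longer necessary, since a well-tuned vehicle can damp a badly tuned neighbor. Is a well-tuned vehicle needed at all? For identical vehicles it is, because the grounded Laplacian has a real positive eigenvalue. For different vehicles there are reasons to expect the opposite. Unstable oscillators with different frequencies can stabilize each other through diffusive coupling, an effect known as amplitude death [7]. Heterogeneous gains can also stabilize delayed consensus networks that no homogeneous gain in the same range stabilizes [8].

We show that this cannot happen under position and velocity feedback. To our knowledge, no such necessary condition was known for heterogeneous platoons on arbitrary directed graphs. For nonnegative link weights, $k_{ip}>0$ and $k_{iv}\ge0$, the contributions are as follows.

1. Suppose there is no acceleration feedback and $0<k_{iv}<\tau_ik_{ip}$ for all $N$ followers. Then exactly $N$ poles lie in a fixed sector, and the reciprocals of the other $2N$ poles have a positive sum. This sum is smallest exactly on DAGs (Theorem 1). Hence every strongly connected component of a stable platoon without acceleration feedback contains a follower satisfying (1) (Corollary 1).
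2. For lags and total position gains in fixed positive compact ranges, we prove an averaged form of (1) that is uniform in the graph and its size. It allows acceleration feedback (Theorem 2).
3. When the components are undirected and there is no acceleration feedback, we determine exactly which sets of followers can be the ones satisfying (1) in a stable platoon (Theorem 3).

The tools are classical. The expansion of a log-determinant over closed walks is familiar from walk-sum analysis [9]. Sums of poles and of reciprocal poles give the standard trace obstructions to gyroscopic stabilization; see [10]. For identical vehicles, our positivity argument reduces to the known relation between Pick functions and M-matrices [11]. The new step is to show that each closed walk through *different* vehicles contributes with a fixed sign. As in [5], a convex combination of the vehicles plays a central role.

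Section II states the problem. Section III proves the pole inequality. Section IV gives the averaged condition and the converse. Section V contains two examples, and Section VI concludes.

*Notations:* The imaginary unit is $\mathrm j$, and $x_+=\max\{x,0\}$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Roots are counted with multiplicity, contours are oriented counterclockwise, and "stable" means asymptotically stable.

## II. Problem Statement: Heterogeneous Platoons with Directed Cycles

### A. Modeling of the Platoon

A leader, indexed by $0$, moves at constant speed. Let $e_i$ be the deviation of follower $i\in\{1,\dots,N\}$ from its constant-spacing position, and put $e_0=0$. The closed loop is

$$\tau_i\dddot e_i+\ddot e_i=-\sum_{l=0}^Na_{il}\big[k_{ip}(e_i-e_l)+k_{iv}(\dot e_i-\dot e_l)+k_{ia}(\ddot e_i-\ddot e_l)\big],$$

where $\tau_i>0$, $a_{il}\ge0$ and $a_{ii}=0$. There is a link from $l$ to $i$ when $a_{il}>0$. The model of [1] has $a_{il}\in\{0,1\}$. The following assumption holds throughout.

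**Assumption 1.** Every follower is reachable from the leader, and $k_{ip}>0$, $k_{iv}\ge0$ for all $i$.

Define

$$g_i=\sum_{l=0}^Na_{il},\qquad \kappa_i=g_ik_{ip},\qquad h_i=\frac{k_{iv}}{k_{ip}},\qquad \alpha_i=g_ik_{ia}.$$

We call $\kappa_i$ the total position gain. The matrix $P=[a_{il}/g_i]_{i,l=1}^N$ is nonnegative, has zero diagonal, and has row sums at most one. By reachability, $I-P$ is invertible. Put

$$K_i(s)=\alpha_is^2+\kappa_i(1+h_is),\qquad \chi_i(s)=\tau_is^3+s^2+K_i(s).$$

The closed-loop poles are the $3N$ roots of

$$D(s)=\det A(s),\qquad A(s)=\operatorname{diag}\{\chi_i(s)\}-\operatorname{diag}\{K_i(s)\}P. \tag{2}$$

Since $A(s)=\operatorname{diag}\{\kappa_i(1+h_is)\}(I-P)+O(s^2)$, zero is not a pole, and

$$\sum_{D(\lambda)=0}\Big(-\frac1\lambda\Big)=\frac{D'(0)}{D(0)}=\sum_{i=1}^Nh_i. \tag{3}$$

A *component* is a strongly connected component of the graph of followers. After reordering, $A$ is block triangular with one block per component. Each block describes a platoon of the same kind, in which links from outside the component are replaced by links from the leader. The platoon is stable if and only if all of these smaller platoons are.

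### B. Problem Statement

Call follower $i$ *compliant* if $h_i>\tau_i$, which is condition (1). For $\alpha_i=0$, this says that $\chi_i$ is Hurwitz. On a DAG we have $D=\prod_i\chi_i$, which gives the criterion of [1]. For general graphs we address three issues.

1. *Necessity:* Can a platoon be stable with no compliant follower?
2. *Quantity:* How much shortfall $\tau_i-h_i$ can the other followers compensate?
3. *Placement:* Which followers have to be compliant?

Identity (3) alone answers none of these, since its right side is positive for noncompliant followers with $h_i>0$ as well. The idea is to show that $N$ of the poles already contribute more than this sum.

## III. Instability on Arbitrary Topologies

### A. A Contour Free of Poles

Let $\Sigma=\{x+\mathrm jy:\ |y|<-x\}$ be the open sector of half-angle $\pi/4$ around the negative real axis. For $0<r<R$, let

$$\mathcal S=\{s\in\Sigma:\ -R<\operatorname{Re}s<-r\},\qquad \Gamma=\partial\mathcal S.$$

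The trapezoid $\mathcal S$ has a near side on $\operatorname{Re}s=-r$, a far side on $\operatorname{Re}s=-R$, and two slanted sides.

**Lemma 1.** Let $\tau,\kappa>0$, $0\le h\le\tau$, $r<1/\tau$, and

$$W(s)=\frac{s^2(1+\tau s)}{\kappa(1+hs)}.$$

On the near and slanted sides, $W$ is finite and nonzero, and $\operatorname{Re}W\ge0$. If moreover $0<h<\tau$ and $R>1/h$, then $\operatorname{Re}W>0$ on all of $\Gamma$.

*Proof:* By symmetry, take $\operatorname{Im}s\ge0$ and write $\arg s=\pi-\theta$ with $0\le\theta\le\pi/4$. The ratio $(1+\tau s)/(1+hs)$ is finite and nonzero on the sides in question. Its imaginary part is $(\tau-h)\operatorname{Im}s/|1+hs|^2$, and it is positive at the real points of those sides. So its argument $\psi$ lies in $[0,\pi)$, and $\psi>0$ if $h<\tau$ and $\operatorname{Im}s>0$. Also $\arg W=\psi-2\theta$ modulo $2\pi$.

On a slanted side, $\theta=\pi/4$, so $\psi-2\theta\in[-\pi/2,\pi/2)$. On the near side, and on the far side when $R>1/h$, the numbers $1+\tau s$ and $1+hs$ have real parts of the same sign and nonnegative imaginary parts. Hence $\psi<\pi/2$, and again $\psi-2\theta\in[-\pi/2,\pi/2)$. The value $-\pi/2$ requires $\theta=\pi/4$ and $\psi=0$, which is impossible if $h<\tau$. ∎

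In Lemmas 2 and 3 we assume $\alpha_i=0$ and $0<h_i<\tau_i$ for all $i$. We fix $r<\min_i1/\tau_i$ and $R>\max_i1/h_i$, and put

$$W_i(s)=\frac{s^2(1+\tau_is)}{\kappa_i(1+h_is)},\qquad T_i=\frac{K_i}{\chi_i}=\frac1{1+W_i}.$$

By Lemma 1, $\operatorname{Re}W_i>0$ and $|T_i|<1$ on $\Gamma$, for all followers at once.

### B. Positivity of Closed Walks

We use the Nevanlinna representation in the following form [12, Ch. II]. Let $F$ be analytic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and satisfy $\operatorname{Im}F\ge0$ in the upper half-plane. Then

$$F(\mu)=a+b\mu+\int_{(-\infty,0]}\Big(\frac1{t-\mu}-\frac t{1+t^2}\Big)d\nu(t), \tag{4}$$

with $a\in\mathbb R$, $b\ge0$, and a nonnegative measure $\nu$ satisfying $\int(1+t^2)^{-1}d\nu<\infty$.

**Lemma 2.** Let $\Psi$ be a convex combination of $W_1,\dots,W_N$. Then, for every integer $n\ge2$,

$$\frac1{2\pi\mathrm j}\oint_\Gamma\frac{ds}{s^2(1+\Psi(s))^n}>0.$$

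*Proof:* We have

$$\frac{1+\tau_is}{1+h_is}=\frac{\tau_i}{h_i}-\frac{\tau_i-h_i}{h_i(1+h_is)}.$$

Collecting equal poles therefore gives

$$\Psi(s)=s^2\Big(c_0-\sum_{l=1}^d\frac{c_l}{s+\eta_l}\Big), \tag{5}$$

where $d\ge1$, all $c_l$ are positive, and the points $-\eta_l$ are distinct and lie in $\mathcal S$. The zeros of $\mu+\Psi$ are the roots of a polynomial of degree $d+2$ with leading coefficient $c_0$. They depend continuously on $\mu$ and never equal any $-\eta_l$.

*Step 1: a sum over zeros.* For $\operatorname{Re}\mu>0$, the function $\mu+\Psi$ has positive real part on $\Gamma$. By the argument principle it has exactly $d$ zeros in $\mathcal S$. Let $J(\mu)$ be the sum of $-1/s$ over these zeros. Then

$$J(\mu)=\sum_{l=1}^d\frac1{\eta_l}-\frac1{2\pi\mathrm j}\oint_\Gamma\frac{\Psi'(s)\,ds}{s(\mu+\Psi(s))}.$$

So $J$ is analytic for $\operatorname{Re}\mu>0$, and it is real and bounded on $(0,\infty)$. Differentiating in $\mu$ and integrating by parts gives

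$$-J'(\mu)=\frac1{2\pi\mathrm j}\oint_\Gamma\frac{ds}{s^2(\mu+\Psi)}.$$

After $n-1$ further derivatives,

$$\frac1{2\pi\mathrm j}\oint_\Gamma\frac{ds}{s^2(\mu+\Psi)^n}=\frac{(-1)^nJ^{(n)}(\mu)}{(n-1)!}. \tag{6}$$

*Step 2: analytic continuation.* Let $\mathcal Q=\{\operatorname{Re}s<0,\ \operatorname{Im}s<0\}$. On the real axis $\Psi$ is real, apart from its poles. For $\omega\ge0$, (5) gives

$$\operatorname{Im}\Psi(-\mathrm j\omega)=\omega^3\sum_l\frac{c_l}{\eta_l^2+\omega^2}\ge0.$$

Hence, if $\operatorname{Im}\mu>0$, no zero of $\mu+\Psi$ lies on $\partial\mathcal Q$. The sum $J_+(\mu)$ of $-1/s$ over the zeros in $\mathcal Q$ is therefore analytic in the upper half-plane, and the number of its terms is constant.

Let $|\mu|\to\infty$ with $\arg\mu$ near $\pi/4$. Then $d$ zeros satisfy $s+\eta_l\sim c_l\eta_l^2/\mu$, so they lie in $\mathcal Q\cap\mathcal S$. The other two are asymptotic to $\pm\mathrm j\sqrt{\mu/c_0}$. Their arguments are near $5\pi/8$ and $-3\pi/8$, so they lie in neither set.

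Thus $J=J_+$ on an open set, and hence on the whole first quadrant. By reflection, $J$ extends analytically to $\mathbb C\setminus(-\infty,0]$. Since $\operatorname{Im}(-1/s)<0$ on $\mathcal Q$, we have $\operatorname{Im}J<0$ in the upper half-plane.

*Step 3: the sign.* Apply (4) to $F=-J$. For $n\ge2$,

$$(-1)^nJ^{(n)}(1)=n!\int_{(-\infty,0]}\frac{d\nu(t)}{(1-t)^{n+1}}.$$

If $\nu$ were zero, $J$ would be affine and bounded on $(0,\infty)$, hence a real constant. This contradicts $\operatorname{Im}J<0$. So the integral is positive, and (6) completes the proof. ∎

**Lemma 3.** For $n\ge2$ and any followers $i_1,\dots,i_n$, with repetitions allowed,

$$\frac1{2\pi\mathrm j}\oint_\Gamma T_{i_1}(s)\cdots T_{i_n}(s)\,\frac{ds}{s^2}>0.$$

*Proof:* Feynman's parameter formula states that, if $\operatorname{Re}z_k>0$ for all $k$,

$$\frac1{z_1\cdots z_n}=(n-1)!\int\frac{dt_1\cdots dt_{n-1}}{(t_1z_1+\dots+t_nz_n)^n},$$

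where the integral is over the simplex $t_k\ge0$, $\sum_kt_k=1$. Take $z_k=1+W_{i_k}(s)$ with $s\in\Gamma$. The denominator becomes $(1+\Psi)^n$ with $\Psi=\sum_kt_kW_{i_k}$. The integrand is continuous on a compact set, so we may integrate over $\Gamma$ first and apply Lemma 2. ∎

### C. The Pole Inequality

Let $\alpha_i=0$ and $0<h_i<\tau_i$. Since $\chi_i(-1/\tau_i)>0>\chi_i(-1/h_i)$, the cubic $\chi_i$ has a root $-1/b_i$ with $h_i<b_i<\tau_i$. Its other two roots have positive product and positive sum $1/b_i-1/\tau_i$, so they lie in the open right half-plane. The equation $\chi_i(-1/b_i)=0$ can be rewritten as

$$b_i-h_i=\frac{\tau_i-h_i}{1+\kappa_ib_i^2}\ \ge\ \frac{\tau_i-h_i}{1+\kappa_i\tau_i^2}. \tag{7}$$

**Theorem 1.** Consider the platoon (2) on any topology, with $k_{ia}=0$ and $0<h_i<\tau_i$ for all $i$. Exactly $N$ poles lie in $\Sigma$, and

$$\sum_{\lambda\in\Sigma}\Big(-\frac1\lambda\Big)\ \ge\ \sum_{i=1}^Nb_i, \tag{8}$$

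with equality if and only if the graph of followers is acyclic. Consequently, the other $2N$ poles satisfy

$$\sum_{\lambda\notin\Sigma}\operatorname{Re}\frac1\lambda\ \ge\ \sum_{i=1}^N\frac{\tau_i-h_i}{1+\kappa_i\tau_i^2}>0, \tag{9}$$

and at least one of them has positive real part.

*Proof:* Choose $r$ small and $R$ large enough that $\mathcal S$ contains all poles in $\Sigma$. Let $D_0=\prod_i\chi_i$ and $X=\operatorname{diag}\{T_i\}P$. On $\Gamma$ we have $\|X\|_\infty<1$, and $\operatorname{tr}X=0$. Hence

$$\frac D{D_0}=\det(I-X)=e^{-L},\qquad L=\sum_{n\ge2}\frac{\operatorname{tr}X^n}n,$$

where the series converges uniformly in a neighborhood of $\Gamma$. Since $L$ is single-valued, $D$ and $D_0$ have equally many roots in $\mathcal S$. Those of $D_0$ are the $N$ points $-1/b_i$.

The residue theorem and an integration by parts give

$$\sum_{\lambda\in\Sigma}\Big(-\frac1\lambda\Big)-\sum_ib_i=\frac1{2\pi\mathrm j}\oint_\Gamma\frac{L'(s)}s\,ds=\frac1{2\pi\mathrm j}\oint_\Gamma L(s)\frac{ds}{s^2}.$$

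Expanding the traces, the last expression equals

$$\sum_{n\ge2}\frac1n\sum_{i_1,\dots,i_n}P_{i_1i_2}P_{i_2i_3}\cdots P_{i_ni_1}\ \frac1{2\pi\mathrm j}\oint_\Gamma T_{i_1}\cdots T_{i_n}\frac{ds}{s^2}.$$

By Lemma 3, each closed walk of the graph contributes a positive term. All other terms vanish. This proves (8) and its equality case.

Subtracting (3) from (8) gives $\sum_{\lambda\notin\Sigma}1/\lambda\ge\sum_i(b_i-h_i)$. Now (7) yields (9). Finally, $\operatorname{Re}(1/\lambda)$ and $\operatorname{Re}\lambda$ have the same sign. ∎

**Corollary 1.** If a platoon without acceleration feedback is stable, then every component contains a follower with $k_{iv}>\tau_ik_{ip}$.

*Proof:* Suppose $0\le h_i\le\tau_i$ throughout some component. That component is a stable platoon in its own right. Stability persists under small changes of the gains, so we may arrange that $0<h_i<\tau_i$. This contradicts Theorem 1. ∎

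On a DAG every component is a single vehicle, and Corollary 1 is the necessity of (1) proved in [1].

**Remark 1.** Lemma 3 is a statement about a sum of residues, and the individual residues have no fixed sign. For instance, in the limiting case $h_1=h_2=0$ with $(\tau_1,\kappa_1)=(1,4)$ and $(\tau_2,\kappa_2)=(2,1)$, the residues of $T_1T_2/s^2$ at $-2$ and $-1$ are $-1/88$ and $1/4$. This is why the proof follows a sum of poles rather than one distinguished mode.

## IV. Amount and Placement of Velocity Feedback

### A. An Averaged Stability Condition

Corollary 1 asks for only one compliant follower per component. The next result shows that the compensation must be proportional to the shortfall.

**Theorem 2.** Fix $0<\tau_-\le\tau_+$ and $0<\kappa_-\le\kappa_+$. There is a constant $C$, depending only on these four numbers, with the following property. Consider a stable platoon of any size, on any topology, with $\tau_i\in[\tau_-,\tau_+]$, $\kappa_i\in[\kappa_-,\kappa_+]$, and arbitrary real acceleration gains. Then every component $\mathcal C$ satisfies

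$$\sum_{i\in\mathcal C}(\tau_i-h_i)_+\ \le\ C\sum_{i\in\mathcal C}\big[(h_i-\tau_i)_++|\alpha_i|\big]. \tag{10}$$

*Proof:* We may assume that the platoon consists of $\mathcal C$. Put

$$\varepsilon_i=(h_i-\tau_i)_++|\alpha_i|,\qquad E=\sum_i\varepsilon_i.$$

We compare it with the platoon on the same graph that has $\tilde h_i=\min\{h_i,\tau_i\}$ and $\tilde\alpha_i=0$. Tildes refer to this comparison platoon. Constants below depend only on $\tau_\pm$ and $\kappa_\pm$.

*Step 1: a fixed region without comparison poles.* Define the continuous function

$$\Lambda(s)=\min\Big(|\tau s^3+s^2+\kappa(1+hs)|-|\kappa(1+hs)|\Big),$$

where the minimum is over $\tau\in[\tau_-,\tau_+]$, $\kappa\in[\kappa_-,\kappa_+]$ and $0\le h\le\tau$. Let $r=1/(2\tau_+)$. Choose $R_0>\max\{1,r\}$ such that $\Lambda(s)\ge\tau_-|s|^3/2$ for $|s|\ge R_0$, and let $R=R_0+1$.

Then $\Lambda>0$ on $\Gamma$. On the far side this follows from the choice of $R_0$. On the other sides, Lemma 1 gives $|1+W|>1$. By continuity there is $\rho\in(0,r/2)$ such that $\Lambda>0$ on the closed $2\rho$-neighborhood of $\Gamma$.

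Let $\mathcal U$ be the union of the open $2\rho$-neighborhood of $\Gamma$ and $\{|s|>R_0\}$. This set is open and connected, and $\Lambda(s)\ge c(1+|s|)^3$ on it for some $c>0$. Diagonal dominance gives

$$\|\tilde A(s)^{-1}\|_\infty\le\frac1{\Lambda(s)},\qquad s\in\mathcal U. \tag{11}$$

In particular, $\tilde D$ has no root in $\mathcal U$.

We claim that

$$\sum_{\tilde D(\lambda)=0,\ \lambda\in\mathcal S}\Big(-\frac1\lambda\Big)\ \ge\ \sum_i\tilde h_i+\frac{\sum_i(\tau_i-\tilde h_i)}{1+\kappa_+\tau_+^2}. \tag{12}$$

Indeed, all roots of $\tilde D$ in $\Sigma$ lie in $\mathcal S$. Roots with $|s|>R_0$ are excluded by (11). Roots with $\operatorname{Re}s\ge-r$ are excluded by Lemma 1 and diagonal dominance, applied with smaller values of $r$. If $0<\tilde h_i<\tau_i$ for all $i$, then (12) follows from (7) and (8). The remaining cases follow by continuity, since no root reaches $\Gamma$.

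*Step 2: comparison of the determinants.* Row $i$ of $A-\tilde A$ is $\alpha_is^2+\kappa_i(h_i-\tau_i)_+s$ times row $i$ of $I-P$. By (11), row $i$ of $(A-\tilde A)\tilde A^{-1}$ has absolute sum at most $C_1\varepsilon_i$ on $\mathcal U$. The modulus of a determinant is at most the product of its absolute row sums. Hence

$$U:=\log|D/\tilde D|\ \le\ \sum_i\log(1+C_1\varepsilon_i)\ \le\ C_1E\qquad\text{on }\mathcal U.$$

The ratio $D/\tilde D$ is analytic for $|s|>R_0$ and tends to $1$ at infinity. By the maximum principle, $U\ge0$ at some point of the circle $|s|=R$.

Let $\mathcal K\subset\mathcal U$ be the union of this circle and the closed $\rho$-neighborhood of $\Gamma$. Every nonnegative superharmonic function $v$ on $\mathcal U$ satisfies $\int_{\mathcal K}v\le C_2\inf_{\mathcal K}v$, where the integral is with respect to area. This is the weak Harnack inequality, which follows from the mean value inequality along a finite chain of discs. Applying it to $v=C_1E-U$ gives

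$$\int_{\mathcal K}|U|\le C_3E. \tag{13}$$

*Step 3: comparison of the poles.* Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals $1$ on $\mathcal S$ and vanishes outside the $\rho$-neighborhood of $\mathcal S$. Let $\varphi(s)=\vartheta(s)\operatorname{Re}(-1/s)$. Its support lies in the open left half-plane, and its Laplacian is supported in $\mathcal K$. Since the distributional Laplacian of $\log|s-\lambda|$ is $2\pi$ times the point mass at $\lambda$, (13) gives

$$\Big|\sum_{D(\lambda)=0}\varphi(\lambda)-\sum_{\tilde D(\lambda)=0}\varphi(\lambda)\Big|=\frac1{2\pi}\Big|\int U\,\nabla^2\varphi\Big|\le C_4E.$$

As $\tilde D$ has no root in $\mathcal U$, the second sum is the left side of (12). By stability, $\varphi(\lambda)\le\operatorname{Re}(-1/\lambda)$ at every root of $D$. So (3) bounds the first sum by $\sum_ih_i$. Therefore

$$\frac{\sum_i(\tau_i-h_i)_+}{1+\kappa_+\tau_+^2}\ \le\ \sum_i(h_i-\tilde h_i)+C_4E\ \le\ (1+C_4)E,$$

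which is (10). ∎

**Remark 2.** Suppose, in the setting of Theorem 2, that there is no acceleration feedback and that $h_i\le h_{\max}$ for all $i$. If $n$ followers of a component have $h_i\le\tau_i-\epsilon$, then the component contains at least $\epsilon n/(Ch_{\max})$ compliant followers. Within these parameter ranges, no topology lets a vanishing fraction of well-tuned vehicles stabilize a fleet whose other members all have $h_i\le\tau_i-\epsilon$.

### B. One Compliant Follower per Undirected Component

When the gains are unrestricted, Corollary 1 cannot be improved.

**Theorem 3.** Suppose that $k_{ia}=0$ for all $i$, and that $a_{il}=a_{li}$ whenever $i$ and $l$ lie in the same component. Fix any lags and a set $\mathcal R$ of followers. There are stabilizing gains for which $\mathcal R$ is exactly the set of compliant followers if and only if $\mathcal R$ meets every component. In that case the ratios $h_i\in[0,\tau_i]$ for $i\notin\mathcal R$ can be prescribed arbitrarily.

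*Proof:* Necessity is Corollary 1. For sufficiency, consider one component with $m$ followers. Number them so that $1\in\mathcal R$ and each later follower is adjacent to an earlier one. Let $G=\operatorname{diag}\{g_i\}-[a_{il}]$ on this component, and let $G_n$ be its leading $n\times n$ block. Each $G_n$ is a symmetric irreducible nonsingular M-matrix. It is therefore positive definite and has an entrywise positive inverse [13, Ch. 6].

We first choose $q_1,\dots,q_m>0$ so that, with $Q_n=\operatorname{diag}\{q_1,\dots,q_n\}$, the matrix $Q_nG_n$ has simple eigenvalues and eigenvectors with nonzero first entry. This is clear for $n=1$. Suppose it holds for $n$. As $q_{n+1}\to0$,

$$Q_{n+1}G_{n+1}\to\begin{bmatrix}Q_nG_n&-Q_nw\\0&0\end{bmatrix},$$

where $w=(a_{1,n+1},\dots,a_{n,n+1})^T$ is nonnegative and nonzero. The limit has simple eigenvalues. Its eigenvectors are $(v,0)$, with $v$ an eigenvector of $Q_nG_n$, and $(G_n^{-1}w,1)$. All of them have nonzero first entry, so any sufficiently small $q_{n+1}$ works.

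Hence $M=Q_m^{1/2}GQ_m^{1/2}$ has simple eigenvalues $x_k>0$ and real unit eigenvectors $y_k$ with $y_{k1}\ne0$. Give the followers outside $\mathcal R$ their prescribed ratios, and those in $\mathcal R\setminus\{1\}$ any compliant ratios. Then choose $h_1>\tau_1$ so large that

$$d_k=\sum_{i=1}^my_{ki}^2(h_i-\tau_i)>0,\qquad k=1,\dots,m.$$

Set $k_{ip}=\epsilon^2q_i$ and $k_{iv}=h_ik_{ip}$. As $\epsilon\to0$, $m$ poles tend to the points $-1/\tau_i$. For the other poles, put $s=\epsilon z$. Near $z=\pm\mathrm j\sqrt{x_k}$, the characteristic equation becomes

$$\det\big(z^2I+M-\epsilon z^3\operatorname{diag}\{h_i-\tau_i\}+O(\epsilon^2)\big)=0.$$

At $\epsilon=0$ these $2m$ roots are simple. First-order perturbation gives

$$s=\pm\mathrm j\epsilon\sqrt{x_k}-\tfrac12\epsilon^2x_kd_k+O(\epsilon^3).$$

So all $3m$ poles lie in the open left half-plane for small $\epsilon$. ∎

**Remark 3.** On a DAG every follower needs velocity feedback [1]. By Theorem 3, one follower with velocity feedback can be enough for an undirected component of any size.

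## V. Numerical Results

Both examples have two followers with $a_{10}=a_{12}=a_{21}=1$ and no other link. Thus $g_1=2$, $g_2=1$, and the weights are of the type used in [1]. The polynomial coefficients below are exact, and the Routh entries are rounded.

### A. A Follower without Velocity Feedback

Take $\tau_1=\tau_2=1$, no acceleration feedback, and

$$(k_{1p},k_{1v})=(0.02,\ 0.2),\qquad (k_{2p},k_{2v})=(0.06,\ 0).$$

Then

$$D=s^6+2s^5+1.4s^4+0.5s^3+0.1s^2+0.012s+0.0012.$$

The first column of the Routh array is

$$1,\quad 2,\quad 1.15,\quad 0.3365,\quad 0.0601,\quad 0.0032,\quad 0.0012,$$

so the pair is stable. Letting each such pair follow the previous one gives stable platoons of any even length, with fixed gains, in which half of the followers have no velocity feedback. Both sides of (10), summed over the components, then grow linearly with $N$.

### B. Mutual Stabilization with Acceleration Feedback

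With acceleration feedback, the DAG criterion of [1] is $1+\alpha_i>0$ together with $h_i>\tau_i/(1+\alpha_i)$. The analogue of Corollary 1 for this criterion is false, as the following data show.

| $i$ | $\tau_i$ | $k_{ip}$ | $k_{iv}$ | $k_{ia}$ | $h_i$ | $\tau_i/(1+\alpha_i)$ |
|---|---|---|---|---|---|---|
| 1 | 0.1 | 0.01 | 0.0019 | $-0.25$ | 0.19 | 0.2 |
| 2 | 1 | 1 | 0.49 | 1 | 0.49 | 0.5 |

Both followers have $1+\alpha_i>0$, and both violate the second inequality strictly. So $\chi_1$ and $\chi_2$ are unstable. Nevertheless,

$$D=0.1s^6+0.7s^5+1.3028s^4+0.4932s^3+0.780931s^2+0.0068s+0.01$$

has the Routh column

$$0.1,\quad 0.7,\quad 1.2323,\quad 0.0502,\quad 0.7525,\quad 0.00045,\quad 0.01,$$

and the pair is stable.

## VI. Conclusion

The condition $k_{iv}>\tau_ik_{ip}$, obtained in [1] from a triangular structure, constrains heterogeneous platoons on every directed graph with nonnegative weights. Under Assumption 1 and without acceleration feedback, at least one follower in each component must satisfy it (Theorem 1 and Corollary 1). For undirected components, one suitably tuned follower is enough (Theorem 3). With lags and total position gains in fixed positive compact ranges, any shortfall must be offset by a proportional amount of surplus velocity feedback or acceleration feedback (Theorem 2).

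Three questions remain open. The example in Section V-B uses a negative acceleration gain, and we do not know whether individually unstable vehicles can stabilize each other when all acceleration gains are nonnegative. We have not determined the best constant in (10). Finally, we have no counterpart of Theorem 3 for components containing one-way links.
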